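# How rare can clean data be in adaptive identification? A sharp criterion with a transition at effective rank two

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how rare the uncorrupted measurements can be if a linear system is to be identified online. The gross errors may have any magnitude and may depend on the past. They are assumed conditionally symmetric, with truncated covariances of effective rank at least a known number $d\ge1$. For $d=1$ this is symmetry alone. Suppose that the normalized regressors are persistently exciting and that sample $t$ is clean with conditional probability at least $p(t)$, a known nonincreasing sequence in $(0,1/2]$. We prove that consistent identification over this class of errors is possible if and only if $\sum_t\phi_d(p(t))=\infty$, where $\phi_d(p)$ is $p^{2/d}$ for $d<2$, $p/\ln(10/p)$ for $d=2$, and $p$ for $d>2$. When the series diverges, a weighted recursive identifier with restarts converges almost surely, exponentially fast in the partial sums up to a logarithm. When it converges, no estimator and no feedback input design is consistent. For $d>2$ the frequency of the errors is irrelevant. Given a bound on the initial error, and with any prescribed probability, the error after $k$ persistently exciting clean samples is $O(e^{-ck/\ln k})$, however many gross errors lie between them.

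*Key words:* robust estimation, gross errors, recursive identification, effective rank, fundamental limits.

## 1 Introduction

Let measurements be produced by

$$y(t)=X(t)^\top\theta^o+f(t),\qquad t=1,2,\dots, \tag{1}$$

with output $y(t)\in\mathbb R^m$, regressor $X(t)\in\mathbb R^{n\times m}$ and unknown parameter $\theta^o\in\mathbb R^n$. Sample $t$ is *clean* if $f(t)=0$. Otherwise it carries a gross error of unrestricted size. The regressor may depend on past outputs, so (1) covers static models, multivariable ARX models and state equations with measured state, in open or closed loop.

Bako [1] studied the case $m=1$ with a recursive least squares algorithm that weights each sample by the inverse of its regularized squared prediction error. His theorem gives convergence to a ball when the gross errors are far apart. His simulations showed much more: the estimates were still accurate with only one clean sample in seventy. This raises the question treated here. How few clean samples does an online identifier need in order to converge exactly? We study it in the following setting.

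- The clean times are unknown and may have density zero.
- The errors need no moments and no density, and their law may change with time, with the past and with the current regressor.
- Given the past, each error is symmetric and spread over at least $d$ directions, in the sense of Definition 1. Here $d$ is a known real number in $[1,m]$.

Some centering is unavoidable, since otherwise the corrupted majority could imitate another parameter. Symmetry does not make the problem trivial, even offline. If $X(t)=I_3$ and the gross errors are uniform on $\{\pm e_1,\pm e_2,\pm e_3\}$, then six wrong parameters each fit far more samples than $\theta^o$ does when clean samples are rare.

Much is known when a fixed fraction $p$ of the data is clean. Nonsmooth convex batch estimators achieve exact recovery [2], including for stable systems under a majority of sub-Gaussian stealthy attacks [19]. For scalar outputs with errors independent of Gaussian regressors, efficient estimators use of order $n/p^2$ samples [8], and [7] gives evidence that the factor $p^{-2}$ is a computational barrier. Streaming subgradient methods are analyzed in [12,14,15]. For i.i.d. regressors, the method of [12] converges almost exponentially under symmetric errors for any $p>0$, again at a cost quadratic in $1/p$. For symmetric *unimodal* scalar errors and i.i.d. regressors, Compton and Schramm [5] reach $p^{-4/3}$ offline. The closest indication that the output dimension matters comes from mean estimation. Improving on [4], Compton and Valiant [6] showed that isotropic Gaussian samples with unknown variances are nearly as informative in dimension two as samples with known variances.

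This note gives a necessary and sufficient condition, attained recursively. Suppose that

$$\mathbb P\big(f(t)=0\mid\text{past}\big)\ge p(t) \tag{2}$$

for a known nonincreasing sequence $p(t)\in(0,1/2]$, and put

$$\phi_d(p)=\begin{cases}p^{2/d},&1\le d<2,\\ p/\ln(10/p),&d=2,\\ p,&d>2,\end{cases}\qquad \Phi(t)=\sum_{k=1}^t\phi_d(p(k)). \tag{3}$$

When the normalized regressors are persistently exciting, consistent identification over this class of errors is possible if and only if $\Phi(\infty)=\infty$ (Theorem 14). The analysis also yields the following worst-case orders.

| | $1\le d<2$ | $d=2$ | $d>2$ |
|---|---|---|---|
| Samples needed at constant $p$ | $p^{-2/d}$ | $p^{-1}\ln(1/p)$ | $p^{-1}$ |
| Critical number of clean samples up to time $t$ | $t^{1-d/2+o(1)}$ | $(\ln t)^{1+o(1)}$ | any unbounded number |

Both rows assume a known bound on the initial error and a prescribed confidence. The first is for fixed accuracy, dimensions and excitation constants. The second allows arbitrary clean times whose regressors are persistently exciting. To our knowledge, the criterion, the exponents for $1<d<2$ and recursive identification from arbitrarily rare clean samples are new. Neither isotropy nor independence is required.

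Section 2 defines the error class and the identifier. Section 3 proves convergence. Section 4 proves the converse and discusses the consequences.

## 2 A weighted recursive solution

### 2.1 The class of errors

Let $\{\mathcal F_t\}$ be a filtration such that $f(t)$ is $\mathcal F_t$-measurable and $X(t)$ is $\mathcal F_{t-1}$-measurable. The past in (2) is $\mathcal F_{t-1}$, and $\mathbb E_t$ denotes expectation given $\mathcal F_{t-1}$. Vector norms are Euclidean.

**Definition 1** Let $1\le d\le m$. The law of a random vector $f\in\mathbb R^m$ belongs to $\mathcal S_d$ if $f$ and $-f$ have the same law and, for every $a>0$,

$$d\,\Sigma_a\preceq\operatorname{tr}(\Sigma_a)\,I,\qquad \Sigma_a=\mathbb E\big[ff^\top\mathbf 1_{\{\|f\|\le a\}}\big]. \tag{4}$$

**Remark 2** Every symmetric law is in $\mathcal S_1$. Each class contains the point mass at zero and is closed under mixtures, scalings and rotations.

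A law invariant under permutations and sign changes of the coordinates is in $\mathcal S_m$. An example is a fault of arbitrary size and random sign on one sensor chosen uniformly at random.

The law $\mathcal N(0,\Sigma)$ is in $\mathcal S_d$ for $d=\operatorname{tr}\Sigma/\lambda_{\max}(\Sigma)$, and hence so are its scale mixtures. To see this, take $\Sigma$ diagonal with largest entry $\Sigma_{11}$. Exchanging coordinates $1$ and $i$ in the integral gives $(\Sigma_a)_{ii}\le(\Sigma_a)_{11}$. Exchanging the standardized coordinates gives $(\Sigma_a)_{ii}\ge(\Sigma_a)_{11}\Sigma_{ii}/\Sigma_{11}$.

**Assumption 1** For every $t$, the conditional law of $f(t)$ given $\mathcal F_{t-1}$ is almost surely in $\mathcal S_d$.

The classes decrease as $d$ grows, so we replace $d$ by $\min(d,3)$ in Sections 2 and 3. We also suppose $X(t)\ne0$ and divide (1) by its Frobenius norm. Thus $\|X(t)\|_F=1$ from now on. This preserves Assumption 1 and the clean times.

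### 2.2 Recursive identifier

The weights depend on a design parameter $p\in(0,1]$. Put $\beta=\min(d,2)/2$ and $B=(10/p)^{1/\beta}$, and define $\epsilon$ and $\ell$ as follows.

| | $d=1$ | $1<d<2$ | $d=2$ | $2<d\le3$ |
|---|---|---|---|---|
| $\epsilon$ | $0$ | $(d-1)(2-d)/2$ | $1/\ln B$ | $0$ |
| $\ell$ | $1$ | $\epsilon$ | $\epsilon$ | $d-2$ |

Let $\kappa=\ell B^{\beta-1}/100$. Then $\kappa\le1/100$, $\kappa$ is nondecreasing in $p$, and $\kappa p=c_d\,\phi_d(p)$ for a constant $c_d>0$. For $q\ge1$ set

$$w(q)=\kappa q^{-\beta}\big[1+(q/B)^\epsilon\big],\qquad b(q)=q\,w(q)^2, \tag{5}$$

$$v(q)=\frac\kappa8\,q^{-\beta}\big[q^{-1}+d-2\beta+2\epsilon(q/B)^\epsilon\big]. \tag{6}$$

For $d>2$ these functions do not involve $p$, and we then also allow $p=0$.

Fix a confidence parameter $\delta\in(0,1)$, a radius $\rho>0$ and a deterministic nonincreasing design sequence $p(t)$. Write $\kappa(t)$ for the corresponding $\kappa$, and define

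$$\mathcal L(u)=2^{11}\ln\frac{2(1+u)^2}{\delta},\qquad \Lambda(u)=\frac{u}{100\,\mathcal L(u)},\qquad u\ge0. \tag{7}$$

The function $\Lambda$ is increasing, because $\mathcal L$ is concave and positive.

Start from $\theta(0)$, $P(0)=32\rho^2I$ and $\tau(0)=0$. At time $t$, with $P=P(t-1)$ and $X=X(t)$, compute

$$s=\sqrt{\operatorname{tr}(X^\top PX)},\qquad r=\frac{y(t)-X^\top\theta(t-1)}{s},\qquad H=\frac{PX}{s},\qquad \gamma=\frac{\|H\|_F^2}{\operatorname{tr}P}.$$

Let $L=\mathcal L(\tau(t-1))$, evaluate $w,v,b$ at $q=1+\|r\|^2$ with $p=p(t)$, and update

$$\theta(t)=\theta(t-1)+\frac{\gamma w}{L}Hr, \tag{8}$$

$$P(t)=\frac1\lambda\Big(P-\frac{\gamma v}{L}HH^\top\Big),\qquad \lambda=1-\frac{\gamma^2b}{L}, \tag{9}$$

$$\tau(t)=\tau(t-1)+\gamma^2(v+\kappa p). \tag{10}$$

A step costs $O(n^2m)$ operations, and no past sample is stored.

For $d>2$, the weight of the prediction error in (8) is proportional to $1/(s^2+\|y(t)-X^\top\theta(t-1)\|^2)$. This is the weight of [1], with its fixed regularization replaced by $s^2$. For $d=1$ it is a smoothed $\ell_1$ weight. The forgetting factor $\lambda$ enlarges $P$ in proportion to the noise that the step may have introduced. As in set-membership identification [9], $P$ will describe an ellipsoid containing $\theta^o$, and its trace will measure progress.

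## 3 Convergence analysis

Write $\tilde\theta(t)=\theta(t)-\theta^o$ and $V(t)=\tilde\theta(t)^\top P(t)^{-1}\tilde\theta(t)$. Split the counter (10) as $\tau=S+Q$, where

$$S(t)=\sum_{k\le t}\gamma(k)^2v(k),\qquad Q(t)=\sum_{k\le t}\gamma(k)^2\kappa(k)p(k).$$

Here $\gamma(k)$ and $v(k)$ are the values used at step $k$. The symbol $\Delta$ denotes a one-step increment.

The argument has three parts: (a) $V$ stays bounded with high probability; (b) $\operatorname{tr}P$ decays as $\tau$ grows; (c) excitation makes $\tau$ grow. The first two lemmas show that, up to a small remainder, the restoring force due to a gross error outweighs the noise it injects. They play the part of Stein's differential inequality in shrinkage estimation, where dimension two is also critical [3,17].

**Lemma 3** For all $q\ge1$,

$$\frac{\kappa}{8q^2}\le v\le\frac{\sqrt b}{4}\le\frac1{200},\qquad b\le\frac v2+\frac{\kappa p}{250}. \tag{11}$$

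**PROOF.** In all four cases $\beta-\epsilon\ge1/2$. Hence $\sqrt b=\sqrt q\,w$ is nonincreasing in $q$ and at most $2\kappa$. Comparing (5) and (6) gives $v\le w/4\le\sqrt b/4$. The first term of (6) gives the lower bound on $v$.

For the last inequality we distinguish three cases.

If $d>2$, then $b=4\kappa^2/q$ and $v\ge\kappa(d-2)/(8q)$, so $b\le0.32\,v$.

If $d=1$, where $b$ is constant, or if $d\le2$ and $q\ge B$, then

$$b\le b(B)=4\kappa^2B^{1-2\beta}=\frac{4\kappa\ell}{100}B^{-\beta}\le\frac{\kappa p}{250}.$$

If $1<d\le2$ and $q\le B$, then $b\le4\kappa^2q^{1-2\beta}$ and $v\ge\frac{\kappa\epsilon}{4}q^{-\beta}(q/B)^\epsilon$. Therefore $b/v\le0.16\,(q/B)^{1-\beta-\epsilon}$. For $d<2$ the exponent is nonnegative. For $d=2$ the bound is at most $0.16B^\epsilon=0.16e<1/2$. $\square$

The matrix $K=P^{1/2}X/s$ has unit Frobenius norm, so $HH^\top\preceq P$. Also $s^2\le\|PX\|_F$ by the Cauchy–Schwarz inequality. Consequently

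$$g(t):=\frac{s^2}{\operatorname{tr}P(t-1)}\le\gamma(t)\le1. \tag{12}$$

Together with Lemma 3, this shows that (9) keeps $P(t)$ positive definite.

**Lemma 4** Let the law of $f$ be in $\mathcal S_d$ and let $z\in\mathbb R^m$ satisfy $\|z\|\le1/4$. With $r=f-z$ and $q=1+\|r\|^2$,

$$\mathbb E\big[w(q)\,z^\top r+v(q)\|z\|^2\big]\le0 .$$

**PROOF.** Put $\zeta=\|z\|$. We show that, for $1/2\le\nu\le\beta$,

$$G:=\mathbb E\big[q^{-\nu}z^\top(z-f)\big]\ge\frac{\zeta^2}{8}\,\mathbb E\big[q^{-\nu}(d-2\nu+q^{-1})\big]. \tag{13}$$

The lemma follows by adding (13) for $\nu=\beta$ and $\nu=\beta-\epsilon$, with coefficients $\kappa$ and $\kappa B^{-\epsilon}$. All integrands below are bounded.

Let $q_\pm=1+\|f\pm z\|^2$ and $h=1+\|f\|^2-\zeta^2$. By symmetry,

$$G=\mathbb E\Big[\zeta^2\,\frac{q_+^{-\nu}+q_-^{-\nu}}2-z^\top f\;\frac{q_-^{-\nu}-q_+^{-\nu}}2\Big].$$

Since $(q_++q_-)/2=h+2\zeta^2$, convexity gives

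$$\frac{q_+^{-\nu}+q_-^{-\nu}}2\ge(h+2\zeta^2)^{-\nu}\ge h^{-\nu}-2\nu\zeta^2h^{-\nu-1}.$$

Next write $q_\pm=\bar q\,e^{\pm u}$. Then $2z^\top f=\bar q\sinh u$ and

$$\bar q^{\,2}\ge(1+\|f\|^2+\zeta^2)^2-4\zeta^2\|f\|^2\ge h^2.$$

As $|\sinh\nu u|\le\nu|\sinh u|$ for $\nu\le1$, we obtain

$$z^\top f\;\frac{q_-^{-\nu}-q_+^{-\nu}}2=z^\top f\;\bar q^{\,-\nu}\sinh\nu u\le2\nu(z^\top f)^2h^{-\nu-1}.$$

The function $h^{-\nu-1}$ decreases to zero as $\|f\|$ grows. It is therefore a positive mixture of the indicators in (4), and

$$\mathbb E\big[(z^\top f)^2h^{-\nu-1}\big]\le\frac{\zeta^2}{d}\,\mathbb E\big[\|f\|^2h^{-\nu-1}\big].$$

Substitute $\|f\|^2=h-(1-\zeta^2)$ and use $1\le2\nu\le d\le3$ and $\zeta\le1/4$:

$$G\ge\zeta^2\,\mathbb E\Big[\Big(1-\frac{2\nu}d\Big)h^{-\nu}+2\nu\Big(\frac{1-\zeta^2}{d}-\zeta^2\Big)h^{-\nu-1}\Big]\ge\zeta^2\,\mathbb E\Big[\frac{d-2\nu}{3}h^{-\nu}+\frac14h^{-\nu-1}\Big].$$

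Finally, $x\mapsto\ln(1+\|x\|^2)$ is 1-Lipschitz, so $h\le e^{1/4}q$. Thus $h^{-\nu}\ge q^{-\nu}/2$ and $h^{-\nu-1}\ge q^{-\nu-1}/2$, which proves (13). $\square$

The next assumption will be removed in Theorem 14.

**Assumption 2** The initial estimate satisfies $\|\theta(0)-\theta^o\|\le\rho$.

The following proof combines the usual quadratic potential of least squares and online Newton methods [1,11] with an exponential drift argument in the manner of [10,12]. It uses neither excitation nor the presence of clean samples.

**Lemma 5** Under Assumptions 1 and 2, the event $\mathcal A=\{V(t)\le1/16\text{ for all }t\}$ has probability at least $1-\delta$. On $\mathcal A$, $\|\tilde\theta(t)\|^2\le\operatorname{tr}P(t)/16$ for all $t$.

**PROOF.** Consider a step at which $V:=V(t-1)\le1/16$. Put $\eta=\gamma/L$, $x=P^{-1/2}\tilde\theta(t-1)$ and $z=K^\top x$. Then $\|z\|^2\le V$ and $r=f(t)/s-z$. Moreover,

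$$P^{-1/2}\tilde\theta(t)=x+\eta wKr,\qquad \lambda P(t)=P^{1/2}(I-\eta vKK^\top)P^{1/2}.$$

Since $\eta v\le1/4$, we have $(I-\eta vKK^\top)^{-1}\preceq I+\frac43\eta vKK^\top$. With $w^2\|r\|^2\le b$ this gives

$$\begin{aligned}V(t)/\lambda&\le\|x+\eta wKr\|^2+\tfrac43\eta v\,\|z+\eta wK^\top Kr\|^2\\&\le V+2\eta w\,z^\top r+\eta^2b+\tfrac43\eta v\big(\tfrac32\|z\|^2+3\eta^2b\big)\\&\le V+\eta\xi+2\eta^2b=:W,\end{aligned}$$

where $\xi=2(w\,z^\top r+v\|z\|^2)$. Lemma 4 gives $\mathbb E_t\xi\le0$, and Lemma 3 gives $|\xi|\le\frac{17}{32}\sqrt b$.

Let $\omega=\gamma^2b$, so that $\lambda=1-\omega/L$. Since $W\ge V-1/L$,

$$L\,(V(t)-V)\le\gamma\xi+\frac{2\omega}{L}-\omega W\le Y:=\gamma\xi-\omega\Big(V-\frac3L\Big).$$

We have $3/L\le1/64$, and hence $|Y|\le\sqrt\omega\le1$. The quantities $\gamma,L,V$ are $\mathcal F_{t-1}$-measurable. The bound $e^u\le1+u+u^2$ for $|u|\le1$ therefore yields

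$$\mathbb E_t\,e^{Y/64}\le1+\frac{\mathbb E_t\omega}{64}\Big(\frac1{32}-V\Big). \tag{14}$$

Define

$$U(t)=\min\Big\{1,\ \exp\Big[\frac{\mathcal L(\tau(t))}{64}\Big(V(t)-\frac1{16}\Big)\Big]\Big\}.$$

Because $\mathcal L(\tau(t))\ge L$, we have $U(t)\le U(t-1)e^{Y/64}$. The last term of (14) is positive only if $V<1/32$. In that case $U(t-1)\le e^{-L/2048}=\frac\delta2(1+\tau(t-1))^{-2}$. Thus

$$\mathbb E_tU(t)\le U(t-1)+\frac{\delta}{4096}\,\mathbb E_t\frac{\omega}{(1+\tau(t-1))^2}. \tag{15}$$

By Lemma 3, $\omega\le\Delta\tau\le1$, so

$$\sum_t\frac{\omega(t)}{(1+\tau(t-1))^2}\le2\sum_t\Big(\frac1{1+\tau(t-1)}-\frac1{1+\tau(t)}\Big)\le2 .$$

Assumption 2 gives $V(0)\le1/32$, so $U(0)\le\delta/2$. Let $N$ be the first time at which $V>1/16$. Then $U(N)=1$, and summing (15) up to $\min(N,t)$ gives $\mathbb P(N\le t)\le\delta/2+\delta/2048\le\delta$ for every $t$. The last claim follows from $\|\tilde\theta\|^2\le V\operatorname{tr}P$. $\square$

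**Lemma 6** On any trajectory with $Q(k)\le20S(k)+D$ for all $k\ge0$,

$$\operatorname{tr}P(t)\le32n\rho^2\exp\Big(\frac{D}{70\,\mathcal L(0)}-\Lambda(\tau(t))\Big)\qquad\text{for all }t .$$

**PROOF.** Taking traces in (9) and applying Lemma 3,

$$\ln\frac{\operatorname{tr}P(t)}{\operatorname{tr}P(t-1)}=\ln\frac{1-\gamma^2v/L}{1-\gamma^2b/L}\le\frac{\gamma^2(1.01\,b-v)}{L}\le\frac{0.00404\,\Delta Q-0.495\,\Delta S}{L}.$$

The right-hand side is at most

$$-\frac{\Delta\tau}{100L}+\frac{\Delta Q-20\Delta S}{70L}.$$

The weights $1/L$ are positive and nonincreasing in time. Hence the first terms sum to at most $-\Lambda(\tau(t))$. By summation by parts, the second terms sum to at most $D/(70\mathcal L(0))$. $\square$

**Definition 7** The *excitation* of a finite nonempty set of times $\mathcal I$ is

$$\sigma(\mathcal I)=\min\Big\{1,\ \frac1{|\mathcal I|}\,\lambda_{\min}\Big(\sum_{t\in\mathcal I}X(t)X(t)^\top\Big)^2\Big\}.$$

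A sequence or subsequence of regressors is *persistently exciting* (PE) with constants $T$ and $\sigma_0>0$ if any $T$ consecutive terms have excitation at least $\sigma_0$. This is the usual PE condition for normalized regressors.

**Lemma 8** Let $\mathcal I\subset\{k+1,\dots,l\}$. Then

$$\sum_{t\in\mathcal I}g(t)^2\ge\sigma(\mathcal I)\,e^{-2(S(l)-S(k))}, \tag{16}$$

$$\tau(l)-\tau(k)\ge\tfrac12\,\kappa(l)p(l)\,\sigma(\mathcal I). \tag{17}$$

On $\mathcal A$, if all times in $\mathcal I$ are clean, then also

$$S(l)-S(k)\ge\tfrac1{20}\,\kappa(l)\,\sigma(\mathcal I). \tag{18}$$

**PROOF.** Let $\bar P=P/\operatorname{tr}P$. By (9),

$$\bar P(t)\preceq(1-\Delta S/L)^{-1}\bar P(t-1)\preceq e^{\Delta S}\bar P(t-1).$$

Hence $g(t)\ge e^{-(S(l)-S(k))}\operatorname{tr}(X(t)^\top\bar P(l)X(t))$ for $t\in\mathcal I$. Summing over $\mathcal I$, using $\operatorname{tr}\bar P(l)=1$ and applying the Cauchy–Schwarz inequality gives (16).

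Observe that $u\ge ce^{-2u}$ with $0\le c\le1/100$ implies $u\ge c/2$. By (12) and (16), this applies to $u=\tau(l)-\tau(k)$ and $c=\kappa(l)p(l)\sigma(\mathcal I)$, which gives (17).

At a clean time on $\mathcal A$ we have $q\le17/16$, so Lemma 3 gives

$$v(t)\ge\kappa(t)/10 . \tag{19}$$

The same observation with $u=S(l)-S(k)$ and $c=\kappa(l)\sigma(\mathcal I)/10$ gives (18). $\square$

Call $\mathcal I_1,\mathcal I_2,\dots$ *successive blocks* if they are finite nonempty sets of times with $t_j:=\max\mathcal I_j<\min\mathcal I_{j+1}$. They enter only the analysis and may depend on the whole trajectory.

**Theorem 9 (Convergence)** Let Assumptions 1 and 2 hold.

(a) *Random clean times.* Suppose that (2) holds for the design sequence. Then, with probability at least $1-2\delta$, for all successive blocks and all $t$,

$$\|\tilde\theta(t)\|^2\le3n\rho^2\exp\Big[-\Lambda\Big(\frac{c_d}{2}\sum_{t_j\le t}\phi_d(p(t_j))\,\sigma(\mathcal I_j)\Big)\Big]. \tag{20}$$

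In particular, if the regressors are PE, then whenever $\Phi(t)\ge T$,

$$\|\tilde\theta(t)\|^2\le3n\rho^2\exp\Big[-\Lambda\Big(\frac{c_d\sigma_0}{2T}\big(\Phi(t)-T\big)\Big)\Big]. \tag{21}$$

(b) *Arbitrary clean times.* With probability at least $1-\delta$, for all successive blocks of clean times and all $t$,

$$\|\tilde\theta(t)\|^2\le2n\rho^2\exp\big[D-\Lambda(J(t)/20)\big], \tag{22}$$

where $J(t)=\sum_{t_j\le t}\kappa(t_j)\sigma(\mathcal I_j)$ and $D=\sup_{k\ge0}\,[c_d\Phi(k)-J(k)]$.

**PROOF.** (b) On $\mathcal A$, summing (18) over the blocks gives $\tau\ge S\ge J/20$. Since $\gamma\le1$, we also have $Q\le c_d\Phi\le J+D\le20S+D$. Lemmas 5 and 6 give (22).

(a) Let $Z(t)=\gamma(t)^2\kappa(t)\mathbf 1_{\{f(t)=0\}}\in[0,1]$. By (2),

$$\mathbb E_te^{-Z(t)}\le1-\tfrac12\mathbb E_tZ(t)\le e^{-\Delta Q/2}.$$

So $\exp\big(Q(t)/2-\sum_{k\le t}Z(k)\big)$ is a nonnegative supermartingale starting at one. With probability at least $1-\delta$ it never exceeds $1/\delta$. On $\mathcal A$, (19) gives $Z\le10\Delta S$. On both events, therefore,

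$$Q\le20S+2\ln(1/\delta)\le20S+\mathcal L(0).$$

Lemmas 5 and 6, together with (17) and $2e^{1/70}\le3$, give (20). For (21), take $\mathcal I_j=\{(j-1)T+1,\dots,jT\}$. Since $\phi_d(p(\cdot))$ is nonincreasing and at most one, $T\sum_{jT\le t}\phi_d(p(jT))\ge\Phi(t)-T$. $\square$

Part (b) can be used with no prior information about the clean times.

**Corollary 10** Let Assumptions 1 and 2 hold, and let the subsequence of clean regressors be PE. Let $k(t)$ be the number of clean samples up to time $t$. The following hold with probability at least $1-\delta$.

(i) If $2<d\le3$ and $p(t)\equiv0$, then for all $t$,

$$\|\tilde\theta(t)\|^2\le2n\rho^2\exp\Big[-\Lambda\Big(\frac{(d-2)\sigma_0}{2000}\Big\lfloor\frac{k(t)}{T}\Big\rfloor\Big)\Big].$$

(ii) If $d\le2$ and $p(t)=(t\ln^2(et))^{-d/2}$, then $\theta(t)\to\theta^o$ whenever

$$\frac{k(t)}{(t\ln^2t)^{1-d/2}}\to\infty\quad(d<2),\qquad\qquad\frac{k(t)}{\ln t}\to\infty\quad(d=2).$$

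**PROOF.** Group the clean times into blocks of $T$, so that $J(t)\ge\kappa(t)\sigma_0\lfloor k(t)/T\rfloor$. In (i), $D=0$ and $\kappa=(d-2)/100$. In (ii), $D\le c_d\Phi(\infty)<\infty$, and the stated conditions say that $\kappa(t)k(t)\to\infty$. $\square$

The bound in (i) involves neither the number of gross errors, nor their sizes, nor the gaps between clean samples.

**Remark 11 (Dense noise)** Convergence does not require exactly clean samples. Use the designs of Corollary 10. Suppose that $f$ is bounded, by an unknown constant, on a set of times whose regressors are PE and whose counting function $k(t)$ satisfies $\kappa(t)k(t)\to\infty$. Then $\theta(t)\to\theta^o$ on $\mathcal A$.

Indeed, by Lemma 6 it suffices to exclude $S(\infty)<\infty$. In that case (9) gives $\operatorname{tr}P(t)\ge e^{-S(\infty)}\operatorname{tr}P(0)$. By (16), each group of $T$ such times contains one at which $g$ exceeds a fixed positive constant. At that time $\gamma$ and $s$ are bounded below and $q$ is bounded above. Lemma 3 then gives $\Delta S\ge c\kappa$ there, for some fixed $c>0$. Hence $S(t)\ge c\kappa(t)\lfloor k(t)/T\rfloor\to\infty$, a contradiction.

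## 4 Optimality

### 4.1 A lower bound for all estimators

We use the Hellinger affinity $\operatorname{Aff}(\mu,\mu')=\int\sqrt{d\mu\,d\mu'}$, following the approach of Kakutani [13] and Shepp [16]. The task is to hide an atom of mass $p$ in a law of $\mathcal S_d$ that is almost invariant under a unit shift. For $d=1$ we use a lattice with a slowly varying envelope, similar to the discrete Gaussian of [7]. Noninteger $d$ needs a further construction.

**Lemma 12** Let $1\le d\le m$. There is a constant $C_d$ such that, for each $p\in(0,1/2]$, some $\mu\in\mathcal S_d$ satisfies

$$\mu\{0\}=p,\qquad\operatorname{Aff}(\mu,\mu')\ge e^{-C_d\phi_d(p)},$$

where a prime denotes translation by $e_1$.

**PROOF.** We choose a symmetric measure $\mu_0$ of mass $|\mu_0|\le1$ that satisfies (4) and has $\mu_0\{0\}=p$. We then set

$$\mu=\mu_0+(1-|\mu_0|)\,\mathcal N\big(0,I_m/\phi_d(p)\big).$$

Condition (4) is linear in the measure, so $\mu\in\mathcal S_d$. The affinity is superadditive, and the Gaussian has affinity $e^{-\phi_d(p)/8}$ with its translate. Therefore

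$$1-\operatorname{Aff}(\mu,\mu')\le\mathcal E+\frac{\phi_d(p)}8,\qquad\mathcal E=\frac12\int\big(\sqrt{d\mu_0}-\sqrt{d\mu_0'}\big)^2. \tag{23}$$

The choice $\mu_0=p\delta_0$ gives $\mathcal E=p$, and the bound in (23) is then at most $9/16$. This settles $d>2$. It also settles $d\le2$ when $p$ exceeds any fixed positive constant. It remains to achieve $\mathcal E=O(\phi_d(p))$ for $d\le2$ and small $p$.

*1) An invariant measure.* We need a symmetric measure $\mathcal M$ that satisfies (4), is invariant under translation by $e_1$, and obeys

$$\mathcal M\{0\}=1,\qquad\mathcal M\{\|x\|\le a\}\le Ca^d\quad(a\ge1).$$

For $d=1$ or $2$, take counting measure on $\mathbb Z^d\times\{0\}$.

For $1<d<2$, work in the plane of the first two coordinates. Let $\mathcal M_0=|x_2|^{d-2}dx_1dx_2$, let $\mathcal R$ be the strip $|x_2|\le1/2$, and put

$$\mathcal M=\sum_{j\in\mathbb Z}\delta_{je_1}+(M-5\cdot\mathbf 1_{\mathcal R})\,\mathcal M_0,\qquad M=\frac5{d(2-d)}.$$

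Note that $M-5=M(d-1)^2>0$. Only (4) needs verification. The truncated moment matrix is diagonal, with entries $m_1$ and $m_2$. We must show $(d-1)m_1\le m_2$ and $(d-1)m_2\le m_1$.

Let $\chi(x)=(d-1)x_1^2-x_2^2$. Polar coordinates and the identity

$$\frac{d}{d\varphi}\big(\sin^{d-1}\!\varphi\,\cos\varphi\big)=\big[(d-1)\cos^2\varphi-\sin^2\varphi\big]\sin^{d-2}\!\varphi$$

give

$$\int_{\|x\|\le a}\chi\,d\mathcal M_0=0,\qquad\int_{\mathcal R\cap\{\|x\|\le a\}}\chi\,d\mathcal M_0=\frac{2^{3-d}}3\Big(a^2-\frac14\Big)_+^{3/2}. \tag{24}$$

The second integral is nonnegative, and it is at least $0.4a^3$ for $a\ge1$. The atoms contribute nothing to $\int_{\|x\|\le a}\chi\,d\mathcal M$ when $a<1$, and at most $2a^3$ when $a\ge1$. This integral is thus nonpositive, which is the first inequality. For the second, the first identity in (24) gives

$$m_1\ge M(d-1)^2\int_{\|x\|\le a}x_1^2\,d\mathcal M_0=M(d-1)\int_{\|x\|\le a}x_2^2\,d\mathcal M_0\ge(d-1)m_2 .$$

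*2) A cutoff.* Let $A=(Cp)^{-1/d}$, which is at least $2$ for small $p$. Put $\mu_0=p\,h(\|x\|)^2\mathcal M$, where

$$h(a)=\Big(1-\frac aA\Big)_+\quad(d<2),\qquad h(a)=\Big(1-\frac{\ln(1+a)}{\ln(1+A)}\Big)_+\quad(d=2).$$

Then $|\mu_0|\le1$ and $\mu_0\{0\}=p$. Since $h^2$ is a positive mixture of indicators of balls, $\mu_0$ satisfies (4). By the invariance of $\mathcal M$,

$$\mathcal E=\frac p2\int\big(h(\|x\|)-h(\|x-e_1\|)\big)^2\,d\mathcal M,$$

and the integrand vanishes for $\|x\|>A+1$.

For $d<2$ the integrand is at most $A^{-2}$, so $\mathcal E=O(pA^{d-2})=O(p^{2/d})$. For $d=2$ it is at most $4(1+\|x\|)^{-2}\ln^{-2}(1+A)$. Summing over $\mathbb Z^2$ gives $\mathcal E=O(p/\ln A)=O(\phi_2(p))$. $\square$

A *causal design* is a rule that produces $X(t)$ from the past outputs and from external randomness whose law does not depend on $\theta^o$. This includes an ARX system under any feedback law.

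**Theorem 13 (Lower bound)** Let $1\le d\le m$, $p(t)\in(0,1/2]$ and $\theta^0\ne\theta^1$. For every causal design there are errors satisfying Assumption 1 and (2) such that, for every $t$ and every estimator $\hat\theta$ based on the first $t$ samples,

$$\max_{i=0,1}\ \mathbb P_{\theta^i}\Big(\|\hat\theta-\theta^i\|\ge\tfrac12\|\theta^1-\theta^0\|\Big)\ge\tfrac14\,e^{-2C_d\Phi(t)}.$$

**PROOF.** Let $u(t)=X(t)^\top(\theta^1-\theta^0)$. Choose an orthogonal matrix $O(t)$, measurably in $u(t)$, with $\|u(t)\|O(t)e_1=u(t)$. Put $f(t)=\|u(t)\|O(t)\xi(t)$, where the $\xi(t)$ are independent and have the laws of Lemma 12 for $p=p(t)$. Assumption 1 and (2) hold.

Given the same past and the same external randomness, the two conditional laws of $y(t)$ have affinity at least $e^{-C_d\phi_d(p(t))}$. Integrating out the observations from last to first, the two joint laws have affinity at least $e^{-C_d\Phi(t)}$. By Le Cam's inequality [18, Lemma 2.3], the two error probabilities of any test sum to at least half the squared affinity. Apply this to the test that selects the parameter nearest to $\hat\theta$. $\square$

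### 4.2 The criterion

To remove Assumption 2 we restart the identifier. Suppose $\Phi(\infty)=\infty$ and let $N_i=\min\{t:\Phi(t)\ge2^i\}$ for $i\ge1$. On each interval $(N_i,N_{i+1}]$, run (8)–(10) afresh from the estimate $0$, with $\rho=i$, $\delta=2^{-i}$ and the design values $p(t)$ of that interval. Let $\hat\theta(t)$ be the final estimate of the last completed run, or $0$ if there is none.

**Theorem 14 (Necessary and sufficient condition)** Let $1\le d\le m$ and let $p(t)\in(0,1/2]$ be nonincreasing.

(i) Suppose $\sum_t\phi_d(p(t))=\infty$. For every $\theta^o\in\mathbb R^n$, all PE regressors, and all errors satisfying Assumption 1 and (2), almost surely

$$\|\hat\theta(t)-\theta^o\|\le\exp\Big(-c\,\frac{\Phi(t)}{\ln\Phi(t)}\Big)\qquad\text{for all large }t .$$

The constant $c>0$ depends only on $d$, $T$ and $\sigma_0$.

(ii) Suppose $\sum_t\phi_d(p(t))<\infty$. Whatever the causal design, no estimator converges in probability to $\theta^o$ for all such errors, even if $\theta^o$ is known to be one of two given vectors.

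**PROOF.** Part (ii) follows from Theorem 13.

For (i), $\Phi$ increases by at least $2^i-1$ during run $i$, and Assumption 2 holds as soon as $i\ge\|\theta^o\|$. By (21), for large $i$ the final squared error of run $i$ is at most $3ni^2\exp(-c'2^i/i)$, except with probability $2^{1-i}$. Here $c'>0$ depends only on $d$, $T$ and $\sigma_0$. By the Borel–Cantelli lemma, almost surely only finitely many runs fail. The result of run $i$ is in use while $2^{i+1}\le\Phi(t)<2^{i+2}$, which gives the stated bound. $\square$

### 4.3 Discussion

**Sample complexity.** Let $p\le1/2$ be constant, and fix $d$, $n$, the PE constants and a relative accuracy $\varepsilon\in(0,1)$. By (21), $O(\ln(1/\delta)/\phi_d(p))$ samples reduce the error to $\varepsilon\rho$ with probability $1-2\delta$. For $\delta\le1/16$, Theorem 13 applied to two antipodal points of the initial ball shows that every estimator needs this many. The dependence on both $p$ and $\delta$ is therefore optimal, and storing the data would not improve it.

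**Number of clean samples.** Take $X(t)=I_m/\sqrt m$, so that every subsequence is PE. In the proof of Theorem 13, the clean times are then independent with probabilities $p(t)$.

- For $d<2$, the choice $p(t)=\frac12(t\ln^2(et))^{-d/2}$ defeats every estimator, although $k(t)$ is almost surely of order $t^{1-d/2}/\ln^dt$.
- For $d=2$ and $0<\eta<1$, the choice $p(t)=1/(2t\ln^\eta(et))$ does the same with $k(t)$ of order $(\ln t)^{1-\eta}$.

Together with Corollary 10, this gives the second row of the table in Section 1.

**Comparison with the sum-of-norms estimator.** Keep $X(t)=I_m/\sqrt m$ and let the gross errors be i.i.d. isotropic Gaussian. The true parameter minimizes $\sum_{k\le t}\|y(k)-X(k)^\top\theta\|$ only if

$$\Big\|\sum_{k\le t,\ f(k)\ne0}\frac{f(k)}{\|f(k)\|}\Big\|\le k(t).$$

By the central limit theorem, this has vanishing probability when $k(t)=o(\sqrt t)$, for every fixed $m$. For $m\ge3$, the recursion (8)–(10) needs only $k(t)\to\infty$.

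**Scalar outputs.** For $m=1$ the criterion reads $\sum_tp(t)^2=\infty$. Symmetry of the errors can be dropped when the regressors are independent, symmetrically distributed and independent of the whole sequence $\{f(t)\}$. Indeed, multiplying each equation by an independent random sign leaves (8)–(10) unchanged and produces data satisfying Assumption 1 with $d=1$.

This covers the data of the static experiment in [1], which has Gaussian regressors, biased errors and periodic clean samples. Blocks of $n$ clean times have i.i.d. excitations with positive mean. For a small enough constant $p$, the number $D$ in (22) is then almost surely finite. Whatever the period, our identifier thus has error $O(e^{-ct/\ln t})$ with probability at least $1-\delta$.

## 5 Conclusion

For conditionally symmetric gross errors of effective rank at least $d$, and under persistent excitation, the series $\sum_t\phi_d(p(t))$ decides whether a linear system can be identified. Whenever any estimator is consistent over this class, a recursive one is. For scalar outputs, about $\sqrt t$ of the first $t$ samples must be clean in the worst case. Above effective rank two, an inverse-square weight of the kind used in [1] makes any infinite, persistently exciting set of clean samples sufficient.

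The guarantees concern the recursion (8)–(10), not the original algorithm of [1], and they require a known lower bound on $d$. The numerical constants were chosen to keep the proofs short and are very conservative, and we report no simulations. We have not shown that the dependence on $n$ and on the excitation constants, or the logarithm in Theorem 14(i), is optimal.
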